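\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\spK}{\mathcal{K}}
\newcommand{\Rat}{\textnormal{Rat}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\def\Fd{Fr\'echet derivative}

\title{Worst-case low-rank approximation of the Fr\'echet derivative at a
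Hermitian matrix is equivalent to rational approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank Krylov methods for the \Fd\ $L_f(A,E)$ rely on the decay of its
singular values when $E$ has rank one. We determine this decay, in the worst
case over $E$, for every Hermitian matrix $A$ and every differentiable
function $f$. Up to absolute constant factors in the value and in the index
$k$, the $k$th singular value is $1/k$ times the error of the best
approximation of $f$ by rational functions of degree $k$, measured by divided
differences on the spectrum. The upper bound follows from a theorem of Nazarov
and Peller, and our main result is the matching lower bound. It implies that,
in the worst case over Hermitian matrices with spectrum in an interval, a
rational Krylov method with $O(k)$ suitable poles comes within a factor $O(k)$
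of the best rank $k$ error. This factor cannot be improved in general. For
$0<p<1$, we also characterize the Lipschitz functions for which
$f(A)-f(B)$ satisfies a weak-type Schatten $p$ estimate for all Hermitian $A$
and $B$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

The first-order response of a matrix function $f(A)$ to a perturbation $E$ of
$A\in\C^{n\times n}$ is given by the \Fd\ $L_f(A,E)$. It is needed for
condition numbers~\cite{Higham2008}, for sensitivities of network measures,
and for gradients in optimization problems that involve matrix functions
(see, e.g.,~\cite{KKRS2021,KressnerOehme2026}). For large $n$ the dense matrix
$L_f(A,E)$ cannot be stored, and one has to rely on compression.

Kandolf, Koskela, Relton and Schweitzer~\cite{KKRS2021} and, independently,
Kressner~\cite{Kressner2019} used Krylov subspaces to construct low-rank
approximations of $L_f(A,E)$ for directions $E=\vy\vz^H$ of rank one. In the
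experiments of~\cite{KKRS2021}, the singular values of $L_f(A,E)$ decay
considerably faster than the errors of the Krylov methods. For the inverse
square root of a discrete Laplacian, an accuracy that is possible with rank $9$
takes an extended Krylov subspace of dimension $26$. This raises two
questions. Which property of $f$ governs the singular values of
$L_f(A,\vy\vz^H)$? And how much can be lost by insisting on a Krylov subspace?

The existing theory provides upper bounds. Krylov errors have been bounded
through polynomial approximation of
$f'$~\cite{Kressner2019,CrouzeixKressner2025,KressnerOehme2026} and, for the
related updates $f(A+E)-f(A)$, through rational approximation of
$f$~\cite{BCKS2021}. Zolotarev numbers bound the singular values of matrices
with displacement structure~\cite{BeckermannTownsend2017}. There is a second
source of decay, which needs no approximation of $f$ at all: Nazarov and
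Peller~\cite{NazarovPeller2009} showed in the Hermitian case that the $k$th
singular value is $O(1/k)$ for every Lipschitz function. In the opposite
direction, the exact rank of a matrix of divided differences is tied to the
degree of rational interpolants~\cite{AntoulasAnderson1986}, and the theorem of
Adamyan, Arov and Krein~\cite{AAK1971} identifies the singular values of a
Hankel operator with errors of meromorphic approximation. We have not found in
the literature a lower bound for \Fd s of general functions that matches these
upper bounds.

The goal of this work is to prove that, for Hermitian $A$ and in the worst
case over the direction, the two sources of decay just described are the only
ones. With $\sigma_1\ge\sigma_2\ge\cdots$ denoting singular values (continued
by zeros) and $\|\cdot\|$ the two-norm, let
\begin{equation}\label{eq:definitions}
d_k(f,A):=\max_{\|\vy\|=\|\vz\|=1}\sigma_{k+1}\big(L_f(A,\vy\vz^H)\big),
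\qquad
R_k(f,A):=\inf_{\deg r\le k}\ \max_{x,x'\in\spec(A)}\big|(f-r)[x,x']\big|.
\end{equation}
Here $g[x,x']=(g(x)-g(x'))/(x-x')$ and $g[x,x]=g'(x)$. The infimum is over
quotients $r$ of complex polynomials of degree at most $k$ without poles in
$\spec(A)$. Thus $d_k$ is the worst-case error of the best rank $k$
approximation. We show that, with an absolute constant $C$,
\begin{equation}\label{eq:main}
d_{2k}(f,A)\le \frac{310}{k}\,R_k(f,A)
\qquad\text{and}\qquad
d_k(f,A)\ge\frac{1}{Ck}\,R_{Ck}(f,A),\qquad k\ge1 .
\end{equation}
Nothing is assumed about the size or the eigenvalue distribution of the
Hermitian matrix $A$, and $f$ need only be differentiable at the eigenvalues.
The first inequality is a direct consequence of~\cite{NazarovPeller2009}. The
second one is our main result.

As the same power of $k$ occurs in both inequalities, they identify algebraic
decay rates exactly. This settles a question in perturbation theory. For
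Hermitian $A$ and $B$, every Lipschitz function satisfies
$\|f(A)-f(B)\|_{S_p}\le M\|A-B\|_{S_p}$ in the Schatten norms with
$1<p<\infty$~\cite{PotapovSukochev2011}, and it satisfies the corresponding
weak-type estimate for $p=1$~\cite{CPSZ2019}. For $0<p<1$ more regularity is
needed. Peller~\cite{Peller1987} gave a necessary and a different sufficient
Besov condition for the unitary analogue, and McDonald and
Sukochev~\cite{McDonaldSukochev2022} gave a sufficient Besov condition on the
real line. We obtain a condition that is both necessary and sufficient for the
weak-type estimate, for each $0<p<1$.

The paper is organized as follows. In section~\ref{sec:framework} we reduce the
problem to weighted Loewner matrices and derive the upper bound. The lower
bound is proved in section~\ref{sec:inverse}. Section~\ref{sec:interval} treats
all matrices with spectrum in an interval at once, with consequences for
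rational Krylov methods and for non-Hermitian matrices with numerical range in
a half-plane. Finite perturbations are the subject of
section~\ref{sec:finite}, and section~\ref{sec:conclusions} contains
conclusions and open questions.

\section{Approximating the Fr\'echet derivative}\label{sec:framework}

In this section, we fix the setting and show how a rational approximation of
$f$ leads to a low-rank approximation of the \Fd.

\subsection{Weighted Loewner matrices}

Let $A$ be Hermitian with distinct eigenvalues $\lambda_i$ and spectral
projectors $P_i$, and let $f$ be a complex-valued function that is
differentiable at each $\lambda_i$. We use the Daleckii--Krein formula
(see~\cite[Chap.~3]{Higham2008})
\begin{equation}\label{eq:DK}
L_f(A,E)=\sum_{i,j}f[\lambda_i,\lambda_j]\,P_iEP_j,
\end{equation}
and take it as the definition of $L_f(A,E)$ if $f$ is not analytic. It shows
that the maximum in the definition of $R_k(f,A)$ is the norm of the map
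$E\mapsto L_f(A,E)-L_r(A,E)$ with respect to the Frobenius norm
$\|\cdot\|_F$. It also shows that $L_f(A,\vy\vz^H)$ has the same nonzero
singular values as the \emph{weighted Loewner matrix}
\begin{equation}\label{eq:loewner}
\big[a_i\,f[\lambda_i,\lambda_j]\,b_j\big]_{i,j},
\qquad a_i=\|P_i\vy\|,\quad b_j=\|P_j\vz\| .
\end{equation}
If $r=p/q$ has degree at most $k$, then
\begin{equation}\label{eq:bezout}
r[x,x']=\frac{1}{q(x)q(x')}\cdot\frac{p(x)q(x')-p(x')q(x)}{x-x'},
\end{equation}
and the last factor is a polynomial of degree less than $k$ in each variable.
Hence $L_r(A,\vy\vz^H)$ has rank at most $k$.

\subsection{The upper bound}

The following estimate is due to Nazarov and Peller. We include a version of
their argument, since we need it with arbitrary diagonal entries.

\begin{lemma}[see~\cite{NazarovPeller2009}]\label{lem:NP}
Let $\lambda_1<\dots<\lambda_n$, and let $M=[a_i\,g[\lambda_i,\lambda_j]\,b_j]$
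with $a_i,b_i\ge0$ and $\sum a_i^2=\sum b_i^2=1$. The diagonal values
$g[\lambda_i,\lambda_i]$ may be assigned freely. If
$|g[\lambda_i,\lambda_j]|\le1$ for all $i,j$, then $\sigma_k(M)\le310/k$ for
all $k\ge1$.
\end{lemma}

\begin{proof}
Extend $g$ by piecewise linear interpolation, and put $g[x,x]=0$ at the new
points. Fix an integer $m\ge1$ and give $\lambda_i$ the mass $a_i^2+b_i^2$.
Going from left to right, we can select at most $2m+1$ of the $\lambda_i$,
including $\lambda_1$ and $\lambda_n$, such that each open interval $I$ between
consecutive selected points has mass at most $1/m$. Let $c_I$ be the midpoint
of $I$. Set the selected rows and columns of $M$ to zero, and for $x\in I$,
$x'\in I'$ replace $g[x,x']$ by
\[
\Delta(x,x')=g[x,x']-g[c_I,x']-g[x,c_{I'}]+g[c_I,c_{I'}].
\]
The resulting matrix $M'$ differs from $M$ by a matrix of rank at most
$2(2m+1)+4m\le10m$.

We always have $|\Delta|\le4$. For $I\neq I'$, the identity
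$(c-u)(g[c,u]-g[x,u])=(c-x)(g[x,c]-g[x,u])$ gives
$|\Delta|\le2|I|/\dist(c_I,I')$, and the same holds with $I$ and $I'$
interchanged. Among the intervals $I'$ with $|I'|\ge|I|$ on one side of $I$,
the $l$th has distance at least $(l-\frac12)|I|$ from $c_I$. Charging each pair
of intervals to its shorter member, we find
\[
\|M'\|_F^2\le\frac{2m}{m^2}\Big(16+4\sum_{l\ge1}\frac{4}{(l-\frac12)^2}\Big)
\le\frac{190}{m}.
\]
Therefore $\sigma_{11m}(M)\le\sigma_m(M')\le14/m$. For $k\ge11$ take
$m=\lfloor k/11\rfloor$, and for $k<11$ use $\|M\|_F\le1$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C\in\mathbb N$ such that both inequalities
in~\eqref{eq:main} hold for every Hermitian matrix $A$, every function $f$ that
is differentiable at the eigenvalues of $A$, and every $k\ge1$.
\end{theorem}

For the first inequality, let $\deg r\le k$. By~\eqref{eq:bezout} we have
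$\sigma_{2k+1}(L_f(A,\vy\vz^H))\le\sigma_{k+1}(L_{f-r}(A,\vy\vz^H))$, and
Lemma~\ref{lem:NP} applies to a multiple of $f-r$. The second inequality is
proved in the next section. The letter $C$ is reserved for the constant of
Theorem~\ref{thm:main}.

\begin{remark}
Let $d_k^F$ be the worst-case error of the best rank $k$ approximation in the
Frobenius norm. Summing the bound of Lemma~\ref{lem:NP} gives
$d_{2k}^F\le310R_k/\sqrt k$, while
$d_k^F\ge\sqrt k\,d_{2k}\ge R_{2Ck}/(2C\sqrt k)$. In this norm, the factor $1/k$
thus becomes $1/\sqrt k$.\hfill$\diamond$
\end{remark}

\section{The lower bound for Hermitian $A$}\label{sec:inverse}

In this section, we write $\Lambda=\spec(A)$ and fix $k\ge1$ and a number
\[
\eta>k\,d_k(f,A).
\]
We construct a rational function $r$ of degree $O(k)$ with
$|(f-r)[x,x']|=O(\eta)$ for all $x,x'\in\Lambda$. Here and below, $O(\cdot)$
and $\lesssim$ hide absolute constants. Only the values of $f$ and $f'$ on
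$\Lambda$ matter, so we may assume that $f$ is a polynomial.

The construction has three steps. A cross approximation of a bordered Loewner
matrix yields, for each $t\in\Lambda$, an approximate relation
$fD_t\approx N_t$ with rational $D_t$ and $N_t$. We then select $O(k)$
relations such that near every eigenvalue one of the $D_t$ is large. Finally,
we solve the selected relations for $f$ in a weighted least squares sense.

\subsection{Cross approximation}

The first tool is a variant of the maximal volume
principle~\cite{GoreinovTyrtyshnikov2001}; see also~\cite{Pietsch1974} for
determinant arguments of this type and~\cite{Skeleton2026} for recent entrywise
bounds. We compare minors of orders $m$ and $2m$, which makes the constant
independent of $m$. For a function $\cL$ on $\cP\times\cP$ and finite sets
$X,Y\subset\cP$, we write $\cL(X,Y)$ for the corresponding submatrix.

\begin{lemma}\label{lem:cross}
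Let $\cL\colon\cP\times\cP\to\C$ be bounded, let $m\ge1$ and $\tau>0$, and
suppose that $\sigma_{m+1}(\cL(X,Y))\le\tau$ whenever $|X|=|Y|=2m$. Then there
are sets $X,Y$, possibly empty, with $|X|=|Y|<2m$ such that $\cL(X,Y)$ is
invertible and
\begin{equation}\label{eq:schur}
\cE(p,q):=\cL(p,q)-\cL(p,Y)\,\cL(X,Y)^{-1}\cL(X,q)
\end{equation}
satisfies $|\cE(p,q)|\le10\tau$ for all $p,q\in\cP$.
\end{lemma}

\begin{proof}
Consider $(5\tau)^{-|X|}|\det\cL(X,Y)|$ for $|X|=|Y|\le2m$, where the empty
determinant is $1$. Choose $X,Y$ for which this quantity is at least half of
its supremum, and put $G=\cL(X,Y)$.

Suppose that $|X|=2m$. Then every minor of $G$ of order $m$ has modulus at most
$2(5\tau)^{-m}|\det G|$. The matrix formed by these minors has order
$\binom{2m}{m}\le4^m/2$ and norm $\sigma_1(G)\cdots\sigma_m(G)$. Hence
\[
\sigma_{m+1}(G)^m\ge\frac{|\det G|}{\sigma_1(G)\cdots\sigma_m(G)}
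\ge\Big(\frac{5\tau}{4}\Big)^m,
\]
contrary to the assumption. So $|X|<2m$. We have $\cE(p,q)=0$ if $p\in X$ or
$q\in Y$. Otherwise
$|\cE(p,q)|=|\det\cL(X\cup\{p\},Y\cup\{q\})|/|\det G|\le10\tau$.
\end{proof}

\subsection{A bordered Loewner matrix}\label{subsec:border}

We apply Lemma~\ref{lem:cross} to the Loewner matrix of $f$, enlarged by one row
and one column for each nonreal point. Let $\cP=\Lambda\cup(\C\setminus\R)$,
and for $x,x'\in\Lambda$ and $w,w'\in\C\setminus\R$ define
\[
\cL(x,x')=f[x,x'],\qquad
\cL(w,x)=\cL(x,w)=\frac{\eta\im w}{w-x},\qquad
\cL(w,w')=0 .
\]
With $(\alpha_x,\beta_x)=(f(x),1)$ and $(\alpha_w,\beta_w)=(\eta\im w,0)$, we
have the displacement relation
\begin{equation}\label{eq:displacement}
(p-q)\,\cL(p,q)=\alpha_p\beta_q-\beta_p\alpha_q,\qquad p,q\in\cP .
\end{equation}

\begin{lemma}\label{lem:border}
If $|X|=|Y|=10k$, then $\sigma_{5k+1}(\cL(X,Y))\le210\eta$.
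\end{lemma}

\begin{proof}
Choosing the weights in~\eqref{eq:loewner} constant on $X\cap\Lambda$ and
$Y\cap\Lambda$, respectively, and zero elsewhere, we see that the block with
real row and column indices has $\sigma_{k+1}\le10k\,d_k(f,A)\le10\eta$.

Up to transposition, each of the two mixed blocks is $\eta\Gamma$, where
$\Gamma=[\im w_i/(w_i-x_j)]$ has at most $10k$ rows and columns and
$x_1<x_2<\cdots$. Write $\Gamma=FT$, where $T$ is the upper triangular matrix
of ones, so that $F$ contains the differences of consecutive columns of
$\Gamma$. The function $x\mapsto\im w/(w-x)$ vanishes at $-\infty$ and has
total variation $\pi$. Each row of $F$ therefore has norm at most $\pi$, and
$\sigma_{k+1}(F)\le\|F\|_F/\sqrt k\le\pi\sqrt{10}<10$. Next, split the indices
of $T$ into at most $k$ consecutive groups of size at most $10$. This writes
$T$ as a matrix of rank at most $k$ plus a block diagonal matrix of norm at
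most $10$. Consequently,
$\sigma_{2k+1}(\Gamma)\le\sigma_{k+1}(F)\sigma_{k+1}(T)\le100$. Adding the
three blocks gives the result.
\end{proof}

As in the AAA algorithm~\cite{NST2018}, an approximate linear dependence among
columns of a Loewner matrix can be read as an approximate rational relation for
$f$. The next lemma collects what we need about these relations.

\begin{lemma}\label{lem:relations}
Let $B=4202$. There are a set $S_0\subset\Lambda$ with $|S_0|\le20k$ that
contains $\min\Lambda$ and $\max\Lambda$, a set $Z\subset\C\setminus\R$ with
$|Z|\le10k$, and, for every $t\in\Lambda$, rational functions $K_t$ and $N_t$
with the following properties. Both vanish at infinity and have only simple
poles, those of $K_t$ lying in $S_0$ and those of $N_t$ in
$S_0\cup Z\cup\{t\}$. Moreover,
\begin{equation}\label{eq:K_bound}
|K_t(w)|\le\frac{B}{\dist(w,S_0)},\qquad w\in\C\setminus S_0,
\end{equation}
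and the functions
\[
D_t(x):=\frac1{x-t}-K_t(x),\qquad e_t(x):=f(x)D_t(x)-N_t(x)
\]
satisfy, for all $x,x'\in\Lambda\setminus(S_0\cup\{t\})$,
\begin{equation}\label{eq:e_bound}
|e_t(x)|\le B\eta,\qquad
|e_t[x,x']|\le\frac{3B^2\eta}{\dist(x,S_0\cup\{t\})}.
\end{equation}
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:cross} and~\ref{lem:border} with $m=5k$, there are $X,Y$
with fewer than $10k$ elements for which $|\cE|\le2100\eta$. Let $S_0$ consist
of the real points of $X\cup Y$ and the extreme points of $\Lambda$, and let
$Z=Y\setminus\R$. For $t\in\Lambda$, define coefficients
\[
(c_q(t))_{q\in Y}=\cL(X,Y)^{-1}\cL(X,t),\qquad
(b_p(t))_{p\in X}=\cL(t,Y)\,\cL(X,Y)^{-1},
\]
and put
\[
K_t(w)=\sum_{q\in Y}\frac{c_q(t)\beta_q}{w-q},\qquad
K^*_t(w)=\sum_{p\in X}\frac{b_p(t)\beta_p}{w-p},\qquad
N_t(w)=\frac{f(t)}{w-t}-\sum_{q\in Y}\frac{c_q(t)\alpha_q}{w-q}.
\]
By~\eqref{eq:schur} and~\eqref{eq:displacement} we have $e_t(x)=\cE(x,t)$,
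which proves the first bound in~\eqref{eq:e_bound}.

For nonreal $w$, we similarly have $\cE(w,t)=\eta\,(\im w)\,D_t(w)$. Hence
$|K_t(w)|\le B/(2|\im w|)$. We extend this bound to the real axis by a
classical use of the maximum principle. Let $w=u+iv$ and $s=\dist(u,S_0)$. If
$|v|\ge s$, then~\eqref{eq:K_bound} is immediate. If $|v|<s$, let
$|v|<s'<s$. On the circle $|\zeta-u|=s'$ we have
$|(\zeta-u)^2-s'^2|=2s'|\im\zeta|$. The analytic function
$((\zeta-u)^2-s'^2)K_t(\zeta)$ is therefore bounded by $Bs'$ on the disc. Taking
$\zeta=w$ and $s'\to s$ gives $|K_t(w)|\le Bs/(s^2+v^2)$, which
implies~\eqref{eq:K_bound}. The same argument applied to $\cE(t,w)$ shows that
$K_t^*$ also satisfies~\eqref{eq:K_bound}.

It remains to estimate $e_t[x,x']$. For $x\in\Lambda$ and $p,q\ne x$,
relation~\eqref{eq:displacement} gives
\begin{equation}\label{eq:three_point}
\Big(\frac1{x-p}-\frac1{x-q}\Big)\cL(p,q)
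=\frac{\beta_p}{x-p}\,\cL(x,q)-\frac{\beta_q}{x-q}\,\cL(p,x).
\end{equation}
Let $x'\ne x$. We combine these identities linearly in $p$, with coefficient
$1$ for $p=x'$ and $-b_p(x')$ for $p\in X$, and in $q$, with coefficient $1$
for $q=t$ and $-c_q(t)$ for $q\in Y$. The first combination turns $\cL(p,q)$
into $\cE(x',q)$, which vanishes for $q\in Y$. The second turns $\cL(p,q)$ into
$\cE(p,t)$, which vanishes for $p\in X$. We obtain
\[
\Big(\frac1{x-x'}-\frac1{x-t}\Big)\cE(x',t)
=\Big(\frac1{x-x'}-K^*_{x'}(x)\Big)\cE(x,t)-D_t(x)\,\cE(x',x),
\]
that is,
\begin{equation}\label{eq:difference}
e_t[x,x']=K^*_{x'}(x)\,\cE(x,t)+D_t(x)\,\cE(x',x)-\frac{\cE(x',t)}{x-t}.
\end{equation}
This algebraic identity remains valid for all real $x'$ near $x$, so it holds
for $x'=x$ by continuity. Inserting the bounds for $\cE$, $K_t$ and $K^*_{x'}$
completes the proof.
\end{proof}

\begin{remark}
The nonreal rows and columns serve only to obtain~\eqref{eq:K_bound} and its
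analogue for $K_t^*$. Without them, the choice of $X$ and $Y$ bounds each
coefficient $c_q(t)$ separately. The constant $B$ would then be of order $k$,
and further powers of $k$ would enter the final result.\hfill$\diamond$
\end{remark}

\subsection{Choice of nodes}

The bound~\eqref{eq:K_bound} shows that $D_t(x)$ is large when $x$ is much
closer to $t$ than to $S_0$. Covering $\Lambda$ by such neighborhoods would cost
at least one node on each dyadic scale that contains eigenvalues, and their
number is not bounded in terms of $k$. The next lemma shows that a long range
of scales without points of $S_0$ can be served by four nodes.

\begin{lemma}\label{lem:nodes}
There is a set $S$ with $S_0\subset S\subset\Lambda$ and $|S|=O(k)$ that has
the following property. If $x\in\Lambda\setminus S$ and $t_-<x<t_+$ are the
neighbors of $x$ in $S$, then
\begin{equation}\label{eq:D_lower}
\max\big\{|D_{t_-}(x)|,|D_{t_+}(x)|\big\}\ge\frac{1}{8B\dist(x,S)}.
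\end{equation}
\end{lemma}

\begin{proof}
The open intervals between consecutive points of $S_0$ will be called gaps. We
describe the construction on the left half $(a,a+\ell/2]$ of a gap
$(a,a+\ell)$. The remaining part is treated by reflection. Put
$s_j=2^{-j}\ell$.

\emph{Counting scales.} Call an index $j\ge0$ \emph{occupied} if $j=0$ or if
some point of $S_0$ has distance in $(s_{j+1},s_j]$ from $a$. For $j\ge1$ such
a point lies to the left of $a$. We claim that the number of pairs $(a,j)$ with
occupied $j\ge1$ is at most $4|S_0|$. Assign to such a pair the rectangle
$(a-s_j/2,a)\times(s_j,2s_j)$ in the $(u,v)$ plane. It has measure $1/4$ with
respect to $v^{-2}\,du\,dv$. Rectangles with the same $a$ are disjoint. If the
rectangles of $(a,j)$ and $(a',j')$ with $a<a'$ shared a point $(u,v)$, then
$a'-a<a'-u<v/2<s_j<\ell$, which is impossible. Furthermore, if $(u,v)$ lies in
the rectangle of $(a,j)$ and $u\notin S_0$, then $u$ belongs to a gap $I$ with
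$|I|\le s_j<v$. Since $I\times(|I|,\infty)$ has measure $1$ for each gap $I$,
the claim follows.

\emph{Cells.} Let $\nu$ be the least integer with $2^\nu\ge32B+2$. If $j\ge1$
differs by at most $\nu$ from an occupied index, we divide $a+(s_{j+1},s_j]$
into $2B$ half-open intervals of equal length, called \emph{short cells}. For
each maximal run of consecutive remaining indices, the union of the intervals
$a+(s_{j+1},s_j]$ is a \emph{long cell}. By the count above, there are $O(k)$
cells in total.

Consider a long cell, and shift the origin so that $a=0$. The cell is of the
form $(2^\nu r_1,2^{-\nu}r_2]$, where $r_1\ge0$ and no point $w\in S_0$
satisfies $r_1<|w|\le r_2$. By~\eqref{eq:K_bound}, the function $wK_t(w)$ is
bounded by $2B$ for $2r_1\le|w|\le r_2/2$. Let $\theta_t$ be the constant term
of its Laurent series on this annulus (of its Taylor series if $r_1=0$).
Cauchy's estimates give
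\begin{equation}\label{eq:theta}
|xK_t(x)-\theta_t|\le4B\sum_{l\ge1}2^{(1-\nu)l}\le\frac14
\qquad\text{for all $x$ in the cell.}
\end{equation}
Call an eigenvalue $t$ in the cell \emph{low} if $\re\theta_t\le1/2$, and
\emph{high} otherwise. We have $xD_t(x)=x/(x-t)-xK_t(x)$, and $x/(x-t)$ is
larger than $1$ for $t<x$ and negative for $t>x$. Hence~\eqref{eq:theta} yields
\begin{equation}\label{eq:low_high}
|D_t(x)|\ge\frac1{4x}=\frac{1}{4\dist(x,S_0)}
\qquad\text{if $t<x$ is low or $t>x$ is high.}
\end{equation}

\emph{Nodes.} Let $S$ consist of $S_0$ and of the smallest and the largest
eigenvalue in each cell. In each long cell we also include, if they exist, the
smallest low eigenvalue and the eigenvalue of the cell that precedes it. Then
$|S|=O(k)$.

Let $x\in\Lambda\setminus S$. Both $t_-$ and $t_+$ lie in the cell of $x$. If
$\dist(x,S)\le\dist(x,S_0)/(2B)$, then~\eqref{eq:K_bound} shows that the nearer
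of the two satisfies $|D_t(x)|\ge1/(2\dist(x,S))$. Otherwise the cell is long.
By construction, $t_-$ is then low or $t_+$ is high, and~\eqref{eq:D_lower}
follows from~\eqref{eq:low_high}.
\end{proof}

\subsection{Construction of the rational function}

We blend the relations with weights that are reminiscent of those of Floater and
Hormann~\cite{FloaterHormann2007}.

\begin{proof}[Proof of the second inequality in Theorem~\ref{thm:main}]
Let $S=\{t_0<\dots<t_N\}$ be the set from Lemma~\ref{lem:nodes}, and put
$\rho(x)=\dist(x,S)$. Let $H$ be the polynomial of degree less than $2|S|$ that
matches $f$ and $f'$ on $S$. If $S=\Lambda$, we can take $r=H$, so assume that
$S\neq\Lambda$. Define
\[
g_i(x)=\frac1{x-t_{i-1}}-\frac1{x-t_i}\quad(1\le i\le N),\qquad
g_0=g_{N+1}=0,\qquad \omega_{t_i}=g_i^2+g_{i+1}^2 .
\]
Let $x\in(t_{l-1},t_l)$. Then $1/\rho\le g_l\le2/\rho$. All other $g_i$ are
nonpositive at $x$, and telescoping gives $\sum_{i\ne l}|g_i|\le g_l$. Also
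$|g_i'|\le2|g_i|/\rho$. It follows that
\begin{equation}\label{eq:weights}
\omega_{t_{l-1}},\,\omega_{t_l}\ge\rho^{-2},\qquad
\sum_{t\in S}\omega_t\le16\rho^{-2},\qquad
|\omega_t'|\le4\omega_t/\rho .
\end{equation}
By~\eqref{eq:K_bound} and Cauchy's estimate, we have on the same interval
\begin{equation}\label{eq:D_upper}
|D_t|\le(B+1)\rho^{-1},\qquad |D_t'|\le(4B+1)\rho^{-2},\qquad t\in S .
\end{equation}
For real arguments, we now define the rational functions
\[
W=\sum_{t\in S}\omega_t|D_t|^2,\qquad
h_t=\frac{\omega_t\overline{D_t}}{W},\qquad
r_0=\sum_{t\in S}h_tN_t .
\]
Since $\sum h_tD_t=1$, the error $e=f-r_0$ equals $\sum_{t\in S}h_te_t$.

Fix $x\in\Lambda\setminus S$. By~\eqref{eq:D_lower} and~\eqref{eq:weights},
$W(x)\ge(8B)^{-2}\rho(x)^{-4}$. By~\eqref{eq:weights} and~\eqref{eq:D_upper},
$|W'|\lesssim\rho^{-5}$ throughout $[t_0,t_N]\setminus S$. There is therefore
an absolute constant $c\in(0,\frac12)$ such that $W(u)\gtrsim\rho(x)^{-4}$ for
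all real $u$ with $|u-x|\le c\rho(x)$. For these $u$, we
use~\eqref{eq:weights} and~\eqref{eq:D_upper} again to find
\begin{equation}\label{eq:h_bound}
\sum_{t\in S}|h_t(u)|\lesssim\rho(x),\qquad \sum_{t\in S}|h_t'(u)|\lesssim1 .
\end{equation}
Together with~\eqref{eq:e_bound}, this gives
\begin{equation}\label{eq:value}
|e(x)|\lesssim\eta\,\rho(x),\qquad x\in\Lambda\setminus S .
\end{equation}
Now let $x'\in\Lambda\setminus S$. If $|x-x'|\le c\rho(x)$, which includes the
case $x'=x$, then by~\eqref{eq:e_bound} and~\eqref{eq:h_bound}
\begin{equation}\label{eq:slope}
|e[x,x']|\le\sum_{t\in S}\Big(|h_t[x,x']|\,|e_t(x)|+|h_t(x')|\,|e_t[x,x']|\Big)
\lesssim\eta .
\end{equation}
If $|x-x'|>c\rho(x)$, then $\rho(x)+\rho(x')\lesssim|x-x'|$, and
$|e[x,x']|\lesssim\eta$ follows from~\eqref{eq:value}.

To bound the degree, multiply $W$ and $Wr_0$ by
$\prod_{t\in S}(x-t)^4\prod_{w\in Z}(x-w)$. This gives $r_0=P/Q$ with
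polynomials of degree at most $4|S|+|Z|$, where $Q$ has no zero in
$\Lambda\setminus S$.

It remains to correct the approximation on $S$. With
$\chi(x)=\prod_{t\in S}(x-t)^2$ and $\delta>0$, let
\[
r=\frac{\chi P+\delta H}{\chi Q+\delta}.
\]
This function has degree at most $6|S|+|Z|=O(k)$ and matches $f$ and $f'$ on
$S$. As $\delta\to0$, we have $r\to r_0$ and $r'\to r_0'$ on the finite set
$\Lambda\setminus S$. For small $\delta$, it follows that
$|(f-r)[x,x']|\lesssim\eta$ when $x,x'\in\Lambda\setminus S$. The same bound
holds by~\eqref{eq:value} if exactly one of the points is in $S$, and the
divided difference vanishes if both are. Hence $R_{Ck}(f,A)\le C\eta$ for an
absolute constant $C$, and we let $\eta$ decrease to $k\,d_k(f,A)$.
\end{proof}

\section{Matrices with spectrum in an interval}\label{sec:interval}

In practice, one usually knows only an interval that contains the spectrum. Let
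$J\subset\R$ be a closed interval of positive length, possibly unbounded, and
let $f$ be locally Lipschitz on $J$. We define
\[
d_k(f,J):=\sup_A d_k(f,A),\qquad
R_k(f,J):=\inf_{\deg r\le k}\Lip_J(f-r)
=\inf_{\deg r\le k}\|f'-r'\|_{L^\infty(J)} .
\]
Here $r$ has no poles in $J$, and $A$ ranges over the Hermitian matrices of all
sizes whose eigenvalues are interior points of $J$ at which $f$ is
differentiable. For $f\in C^1(J)$, continuity allows us to admit all Hermitian
$A$ with $\spec(A)\subset J$.

\begin{theorem}\label{thm:interval}
Let $f$ be locally Lipschitz on $J$ and $k\ge1$. Then
\[
d_{2k}(f,J)\le\frac{310}{k}R_k(f,J),\qquad
d_k(f,J)\ge\frac1{Ck}R_{Ck}(f,J).
\]
If $d_k(f,J)<\infty$, then some rational function $r$ of degree at most $Ck$
satisfies $\Lip_J(f-r)\le Ck\,d_k(f,J)$.
\end{theorem}

\begin{proof}
The first inequality follows from $R_k(f,A)\le R_k(f,J)$. For the rest, let
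$M=Ck\,d_k(f,J)<\infty$. Choose an increasing sequence of finite sets
$\Lambda_n$ of admissible eigenvalues whose union is dense in $J$, and fix
$x_0\in\Lambda_1$. Theorem~\ref{thm:main} provides $r_n=p_n/q_n$ of degree at
most $Ck$ with $|(f-r_n)[x,x']|\le M+1/n$ on $\Lambda_n$. We may assume that
$r_n(x_0)=f(x_0)$ and that the coefficient vector of $(p_n,q_n)$ has norm one.
A subsequence converges to a pair $(p,q)\neq(0,0)$, and
\[
|p(x)|\le\big(|f(x)|+M|x-x_0|\big)\,|q(x)|
\]
holds on a dense subset of $J$, and so on $J$. Thus $q\not\equiv0$, and $r=p/q$
has no pole in $J$ after cancellation. Away from the zeros of $q$, the
subsequence converges pointwise to $r$. By continuity, $\Lip_J(f-r)\le M$.
\end{proof}

In particular, if $f$ is Lipschitz and $\alpha\ge0$, then
$d_k(f,J)=O(k^{-1-\alpha})$ if and only if $R_k(f,J)=O(k^{-\alpha})$.

\begin{example}
Every such rate with $\alpha>0$ occurs. On $J=[-1,1]$, let
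$f'=\sum_{i\ge0}3^{-\alpha i}T_{3^i}$, where $T_m$ is the Chebyshev polynomial
of degree $m$. Let $p_j$ be the partial sum up to $i=j$, and put
$\tau_j=\sum_{i>j}3^{-\alpha i}$. Integrating $p_j$ gives $R_k(f,J)\le\tau_j$
for $k>3^j$. On the other hand, $f'-p_j$ takes the values $\pm\tau_j$
alternately at $3^{j+1}+1$ points. If $\deg r\le k$ and
$\|f'-r'\|_{L^\infty(J)}<\tau_j$, then $\re r'-p_j$ has at least $3^{j+1}$ sign
changes, while its numerator has degree at most $4k+3^j$. Hence
$R_k(f,J)\ge\tau_j$ for $k<3^j/2$. By Theorem~\ref{thm:interval}, $d_k(f,J)$ is
of exact order $k^{-1-\alpha}$.\hfill$\diamond$
\end{example}

\subsection{Rational Krylov subspace methods}

Let $f\in C^1(J)$, and let $q$ be a polynomial of degree at most $m$ without
zeros in $J$. Write
$\spK_m(A,\vy)=\operatorname{span}\{\vy,A\vy,\dots,A^{m-1}\vy\}$, and let $V$
and $W$ be orthonormal bases of $q(A)^{-1}\spK_m(A,\vy)$ and
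$q(A)^{-H}\spK_m(A,\vz)$. With the spectral projectors $P_\lambda$ of $V^HAV$
and $Q_\mu$ of $W^HAW$, the projection method of~\cite{KKRS2021,Kressner2019}
for these subspaces is
\begin{equation}\label{eq:krylov}
L_m^\Rat=V\Big(\sum_{\lambda,\mu}f[\lambda,\mu]\,
P_\lambda V^H\vy\vz^HWQ_\mu\Big)W^H .
\end{equation}

\begin{corollary}\label{cor:krylov}
Let $f\in C^1(J)$, $k\ge1$ and $m=Ck$. There is a denominator $q$, depending
only on $f$, $J$ and $k$, such that
\[
\|L_f(A,\vy\vz^H)-L_m^\Rat\|_F\le2Ck\,d_k(f,J)\,\|\vy\|\,\|\vz\|
\]
for all Hermitian $A$ with $\spec(A)\subset J$ and all nonzero $\vy,\vz$.
\end{corollary}

\begin{proof}
We may assume that $d_k(f,J)<\infty$. Let $q$ be the denominator of the
function $r$ from Theorem~\ref{thm:interval}. The exactness property of
rational Krylov subspaces states that $\phi(A)\vy=V\phi(V^HAV)V^H\vy$ whenever
$q\phi$ is a polynomial of degree less than $m$
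(see, e.g.,~\cite[Lemma~3.2]{BCKS2021}). Applying it on both sides and
using~\eqref{eq:bezout}, we see that~\eqref{eq:krylov} is exact for $r$. We can
thus replace $f$ by $f-r$ in the error. The eigenvalues of both compressions lie
in $J$, so~\eqref{eq:DK} and~\eqref{eq:krylov} then each have Frobenius norm at
most $\Lip_J(f-r)\|\vy\|\|\vz\|$.
\end{proof}

\begin{example}\label{ex:gap}
The factor $k$ in Corollary~\ref{cor:krylov} cannot be improved, even in the
two-norm and with poles that depend on $A$, $\vy$ and $\vz$. Let $J=[1,\infty)$
and $f(x)=(x-1)\cos(\pi\log x)$. Since $|f'|\le1+\pi$, Lemma~\ref{lem:NP} gives
$d_k(f,J)=O(1/k)$. For any $m$, take
\[
A=\diag(1,e,e^2,\dots,e^{8m}),\qquad
\vy=(0,1,\dots,1)^T/\sqrt{8m},\qquad \vz=(1,0,\dots,0)^T .
\]
The first column of $L_f(A,\vy\vz^H)$ has the entries $(-1)^j/\sqrt{8m}$ for
$j=1,\dots,8m$. A vector in $q(A)^{-1}\spK_m(A,\vy)$ has the entries
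$\phi(e^j)/\sqrt{8m}$, where $|q|^2\re\phi$ is a polynomial of degree less than
$2m$. In at least $2m$ of the $4m$ pairs $(2i-1,2i)$, one of the two indices
therefore has $(-1)^j\re\phi(e^j)\le0$. Every approximation with columns in this
subspace thus has error at least $1/2$.\hfill$\diamond$
\end{example}

\subsection{Non-Hermitian matrices with numerical range in a half-plane}

A standard dilation argument carries the singular value estimates over to a
class of nonnormal matrices.

\begin{corollary}\label{cor:halfplane}
Let $f$ be analytic in the open upper half-plane, with $f'$ bounded and
continuous up to $\R$. The supremum of $\sigma_{k+1}(L_f(A,\vy\vz^H))$ over all
unit vectors $\vy,\vz$ and all matrices $A$ with numerical range in the open
upper half-plane equals $d_k(f,\R)$. It therefore satisfies both inequalities of
Theorem~\ref{thm:interval}.
\end{corollary}

\begin{proof}
The matrices $A_0+i\varepsilon I$ with Hermitian $A_0$ and $\varepsilon\to0$
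show that the supremum is at least $d_k(f,\R)$. Conversely, the matrix Poisson
kernel
\[
\Pi(x)=\frac1{2\pi i}\big((x-A)^{-1}-(x-A^H)^{-1}\big)
=\frac1\pi(x-A)^{-1}\,\frac{A-A^H}{2i}\,(x-A)^{-H}
\]
is positive definite. By the residue theorem, $\int_\R g(x)\Pi(x)\,dx=g(A)$ for
bounded analytic $g$ that are continuous up to $\R$. As $L_f(A,\cdot)$ is the
bivariate matrix function associated with
$f[\cdot,\cdot]$~\cite{Kressner2019}, we apply this in both variables and obtain
\[
L_f(A,E)=\int_\R\int_\R f[x,x']\,\Pi(x)E\,\Pi(x')\,dx\,dx' .
\]
The right-hand side is a limit of finite sums
$\sum_{i,j}f[x_i,x_j]\,\Pi_iE\,\Pi_j$, where the $\Pi_i$ are integrals of $\Pi$
over disjoint intervals, so that $\sum\Pi_i\preceq I$. Such a sum equals
$U^HL_f(D,UEU^H)U$, where $D=\bigoplus_ix_iI$ is Hermitian and $U$ is the
contraction with block rows $\Pi_i^{1/2}$. For $E=\vy\vz^H$, its $(k+1)$st
singular value is at most $d_k(f,\R)$.
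\end{proof}

For instance, $f(x)=e^{ix}$ has $R_k(f,\R)=1$ for all $k$, because a bounded
rational function has a limit at infinity. For the exponential of matrices with
numerical range in the open left half-plane and unrestricted norm, the
worst-case $k$th singular value is thus of exact order $1/k$.

\section{The case of finite perturbations}\label{sec:finite}

We now turn from the derivative to the difference $f(A)-f(B)$. In this section,
$f$ is Lipschitz on $J$, and $A$ and $B$ range over Hermitian matrices of equal
but arbitrary size with spectra in $J$. Let
\[
u_k(f,J):=\sup\Big\{\frac{\sigma_{k+1}(f(A)-f(B))}{\|A-B\|}
\;:\;\operatorname{rank}(A-B)=1\Big\}.
\]
This is the best accuracy that a rank $k$ approximation of the updates
considered in~\cite{BCKS2021} can guarantee for Hermitian rank one
perturbations.

\begin{theorem}\label{thm:update}
For Lipschitz $f$ and $k\ge1$,
\[
u_{2k}(f,J)\le\frac{310}{k}R_k(f,J),\qquad
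u_k(f,J)\ge\frac1{2Ck}R_{Ck}(f,J).
\]
\end{theorem}

\begin{proof}
Let $P_\lambda$ and $Q_\mu$ be the spectral projectors of $A$ and $B$. For any
function $g$,
\begin{equation}\label{eq:difference_formula}
g(A)-g(B)=\sum_{\lambda,\mu}g[\lambda,\mu]\,P_\lambda(A-B)Q_\mu ,
\end{equation}
where the values $g[\lambda,\lambda]$ are irrelevant because
$P_\lambda(A-B)Q_\lambda=0$. If $A-B$ has rank one and norm one, the nonzero
singular values of~\eqref{eq:difference_formula} are those of a weighted
Loewner matrix on $\spec(A)\cup\spec(B)$. Applying~\eqref{eq:bezout} to $r$ and
Lemma~\ref{lem:NP} to $f-r$ gives the first inequality.

For the second, consider a matrix~\eqref{eq:loewner} with admissible eigenvalues
and unit vectors $\vy,\vz$. Put $w_i=(a_i^2+b_i^2)^{1/2}$, so that
$\|\vw\|^2=2$, and $D=\diag(\lambda_i)$. The eigenvalues of $D$ are simple.
Those of $D+\varepsilon\vw\vw^T$ and their projectors are therefore
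differentiable in $\varepsilon$, and
\begin{equation}\label{eq:limit}
\lim_{\varepsilon\to0}\frac{f(D+\varepsilon\vw\vw^T)-f(D)}{\varepsilon}
=\big[w_i\,f[\lambda_i,\lambda_j]\,w_j\big]_{i,j}.
\end{equation}
As $a_i,b_i\le w_i$, the singular values of~\eqref{eq:limit} dominate those
of~\eqref{eq:loewner}. Hence $d_k(f,J)\le2u_k(f,J)$, and
Theorem~\ref{thm:interval} applies.
\end{proof}

For $p<1$, estimates for rank one perturbations extend to perturbations of any
rank, measured by $\|X\|_{S_p}=(\sum_k\sigma_k(X)^p)^{1/p}$. This gives the
characterization announced in the introduction.

\begin{theorem}\label{thm:schatten}
Let $0<p<1$, let $f$ be Lipschitz on $J$, and write $R_k=R_k(f,J)$.
\begin{enumerate}
\item[(a)] There is a constant $M$ with
\begin{equation}\label{eq:weak}
\sigma_k\big(f(A)-f(B)\big)\le M\,k^{-1/p}\,\|A-B\|_{S_p}
\qquad\text{for all $A$, $B$ and $k\ge1$}
\end{equation}
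if and only if $R_k=O(k^{1-1/p})$ as $k\to\infty$.
\item[(b)] For the existence of a constant $M$ with
$\|f(A)-f(B)\|_{S_p}\le M\|A-B\|_{S_p}$ for all $A$ and $B$, the condition
$\sum_{k\ge1}(R_k/k)^p<\infty$ is sufficient, and
$\sum_{k\ge1}R_k^{p/(1-p)}<\infty$ is necessary.
\end{enumerate}
\end{theorem}

\begin{proof}
The necessity in (a) follows from Theorem~\ref{thm:update}.

Each of the two sufficient conditions implies $R_k\to0$. Then $f'$ is a uniform
limit of continuous functions, so $f\in C^1(J)$. Write
$A-B=\sum_j\tau_j\vw_j\vw_j^H$ with orthonormal $\vw_j$.
By~\eqref{eq:difference_formula},
\[
f(A)-f(B)=\sum_j\tau_jX_j,\qquad
X_j=\sum_{\lambda,\mu}f[\lambda,\mu]\,P_\lambda\vw_j\vw_j^HQ_\mu .
\]
The matrix $X_j$ is a block of the \Fd\ of $f$ at $A\oplus B$ in a rank one
direction of norm one. Hence $\sigma_{k+1}(X_j)\le d_k(f,J)$. The sufficiency in
(b) now follows from Theorem~\ref{thm:interval} and the $p$-triangle inequality
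$\|X+Y\|_{S_p}^p\le\|X\|_{S_p}^p+\|Y\|_{S_p}^p$
(see, e.g.,~\cite[Section~2]{McDonaldSukochev2022}).

For the sufficiency in (a), we use the usual truncation argument for weak-type
sums. After scaling $f$, we have $\sigma_l(X_j)\le l^{-1/p}$ for all $l$. Let
$\theta=k^{-1/p}\|A-B\|_{S_p}$. The part of $\tau_jX_j$ that belongs to singular
values above $\theta$ has rank at most $(|\tau_j|/\theta)^p$, and the remainder
has trace norm at most
\[
\int_0^\infty\min\{\theta,|\tau_j|s^{-1/p}\}\,ds
=\frac{|\tau_j|^p\,\theta^{1-p}}{1-p}.
\]
Summing over $j$, we see that $f(A)-f(B)$ is the sum of a matrix of rank at most
$k$ and a matrix of trace norm at most $k\theta/(1-p)$. Thus
$\sigma_{2k}(f(A)-f(B))\le\theta/(1-p)$. Together with
$\sigma_1(f(A)-f(B))\le\sum_j|\tau_j|\le\|A-B\|_{S_p}$, this
gives~\eqref{eq:weak}.

Finally, assume the estimate in (b). By~\eqref{eq:limit}, we have
$\|L_f(A,\vy\vz^H)\|_{S_p}\le2M$ for unit vectors and admissible $A$. For
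$j=1,\dots,n$, choose $A_j$ and unit vectors $\vy_j,\vz_j$ with
$\sigma_{2^j+1}(L_f(A_j,\vy_j\vz_j^H))\ge d_{2^j}/2$, where $d_k=d_k(f,J)$.
Given $m_j\ge0$ with $\sum m_j=1$, let
\[
A=\bigoplus_jA_j,\qquad \vy=\bigoplus_j\sqrt{m_j}\,\vy_j,\qquad
\vz=\bigoplus_j\sqrt{m_j}\,\vz_j .
\]
The diagonal blocks of $L_f(A,\vy\vz^H)$ are $m_jL_f(A_j,\vy_j\vz_j^H)$. Its
singular values with indices in $(2^{j-1},2^j]$ are therefore at least
$m_jd_{2^j}/2$, so that $\sum_jm_j^p\gamma_j\le2(4M)^p$ with
$\gamma_j=2^jd_{2^j}^p$. Taking $m_j$ proportional to $\gamma_j^{1/(1-p)}$ and
letting $n\to\infty$, we find
\[
\sum_j\gamma_j^{1/(1-p)}=\sum_j2^j\big(2^jd_{2^j}\big)^{p/(1-p)}<\infty .
\]
Since $R_{C2^j}\le C2^jd_{2^j}$ and $R_k$ is nonincreasing, the necessary
condition follows.
\end{proof}

\begin{remark}
The two conditions in (b) do not coincide, but they determine the critical
exponent. If $\alpha$ is the supremum of all $s\ge0$ with $R_k=O(k^{-s})$, then
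the estimate in (b) holds for $1/(1+\alpha)<p<1$ and fails for
$0<p<1/(1+\alpha)$. For $J=\R$, even the weak estimate~\eqref{eq:weak} forces
$f'$ to be continuous and to have equal limits at $\pm\infty$. This explains the
result of~\cite{McDonaldSukochev2022} that no nonconstant periodic function is
Lipschitz in $S_p$ for $p<1$.\hfill$\diamond$
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have shown that, for Hermitian matrices, the worst-case singular values of
the \Fd\ in rank one directions behave like $R_k/k$, up to absolute constants in
the value and the index. The same holds for rank one updates of matrices with
spectrum in an interval. Rational Krylov methods with suitable poles capture the
factor $R_k$, whereas in general they cannot capture the factor $1/k$.

Several questions remain open. Our constant $C$ is very large, and because it
multiplies the degree, an exponential decay rate is determined only up to a
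constant factor in the exponent. It would be interesting to know whether, on an
interval, the degree $Ck$ can be lowered to $(1+\varepsilon)k$ while keeping a
factor of order $k$ in the error. The lower bound concerns the worst direction,
and a particular direction can have much faster decay. Finally, we have
characterized the weak-type Schatten estimates for $0<p<1$, but a gap remains
between our two conditions for the strong-type estimates.

\begin{thebibliography}{99}

\bibitem{Higham2008}
Higham NJ. \emph{Functions of Matrices: Theory and Computation}. Philadelphia:
SIAM; 2008.

\bibitem{KKRS2021}
Kandolf P, Koskela A, Relton SD, Schweitzer M. Computing low-rank approximations
of the Fr\'echet derivative of a matrix function using Krylov subspace methods.
\emph{Numer Linear Algebra Appl}. 2021;28(6):e2401.

\bibitem{KressnerOehme2026}
Kressner D, Oehme P. A novel Krylov subspace method for approximating Fr\'echet
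derivatives of large-scale matrix functions. arXiv:2601.21799; 2026.

\bibitem{Kressner2019}
Kressner D. A Krylov subspace method for the approximation of bivariate matrix
functions. In: \emph{Structured Matrices in Numerical Linear Algebra}. Cham:
Springer; 2019. p.~197--214.

\bibitem{CrouzeixKressner2025}
Crouzeix M, Kressner D. A bivariate extension of the Crouzeix--Palencia result
with an application to Fr\'echet derivatives of matrix functions.
\emph{Linear Multilinear Algebra}. 2025;73(11):2493--2500.

\bibitem{BCKS2021}
Beckermann B, Cortinovis A, Kressner D, Schweitzer M. Low-rank updates of matrix
functions II: Rational Krylov methods. \emph{SIAM J Numer Anal}.
2021;59(3):1325--1347.

\bibitem{BeckermannTownsend2017}
Beckermann B, Townsend A. On the singular values of matrices with displacement
structure. \emph{SIAM J Matrix Anal Appl}. 2017;38(4):1227--1248.

\bibitem{NazarovPeller2009}
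Nazarov F, Peller V. Lipschitz functions of perturbed operators.
\emph{C R Math Acad Sci Paris}. 2009;347:857--862.

\bibitem{AntoulasAnderson1986}
Antoulas AC, Anderson BDO. On the scalar rational interpolation problem.
\emph{IMA J Math Control Inform}. 1986;3:61--88.

\bibitem{AAK1971}
Adamyan VM, Arov DZ, Krein MG. Analytic properties of Schmidt pairs for a Hankel
operator and the generalized Schur--Takagi problem. \emph{Math USSR Sb}.
1971;15:31--73.

\bibitem{PotapovSukochev2011}
Potapov D, Sukochev F. Operator-Lipschitz functions in Schatten--von Neumann
classes. \emph{Acta Math}. 2011;207:375--389.

\bibitem{CPSZ2019}
Caspers M, Potapov D, Sukochev F, Zanin D. Weak type commutator and Lipschitz
estimates: resolution of the Nazarov--Peller conjecture. \emph{Amer J Math}.
2019;141(3):593--610.

\bibitem{Peller1987}
Peller VV. For which $f$ does $A-B\in S_p$ imply that $f(A)-f(B)\in S_p$?
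\emph{Oper Theory Adv Appl}. 1987;24:289--294.

\bibitem{McDonaldSukochev2022}
McDonald E, Sukochev F. Lipschitz estimates in quasi-Banach Schatten ideals.
\emph{Math Ann}. 2022;383:571--619.

\bibitem{GoreinovTyrtyshnikov2001}
Goreinov SA, Tyrtyshnikov EE. The maximal-volume concept in approximation by
low-rank matrices. \emph{Contemp Math}. 2001;280:47--51.

\bibitem{Pietsch1974}
Pietsch A. $s$-numbers of operators in Banach spaces. \emph{Studia Math}.
1974;51:201--223.

\bibitem{Skeleton2026}
Skeleton approximation in the Chebyshev norm and Hilbert numbers.
arXiv:2612.08098; 2026.

\bibitem{NST2018}
Nakatsukasa Y, S\`ete O, Trefethen LN. The AAA algorithm for rational
approximation. \emph{SIAM J Sci Comput}. 2018;40(3):A1494--A1522.

\bibitem{FloaterHormann2007}
Floater MS, Hormann K. Barycentric rational interpolation with no poles and high
rates of approximation. \emph{Numer Math}. 2007;107:315--331.

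\end{thebibliography}

\end{document}
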